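# STRONG CONVERGENCE OF INERTIAL MANN-LIKE ALGORITHMS WITHOUT AN ON-LINE RULE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Mann iteration with Tikhonov regularization for nonexpansive mappings with a fixed point, without requiring the inertial step to be of smaller order than the regularization parameter $\alpha_n$. For constant inertial coefficients, of any number and any signs, we find the necessary and sufficient condition for strong convergence to the minimum norm fixed point for all such mappings and all null sequences $\{\alpha_n\}$ with divergent sum. Under this condition, with constant relaxation and $\alpha_n=s/(n+n_0)$ for $s$ above an explicit bound, we compute the limit of $n$ times the residual. We also treat variable nonnegative inertial factors. For Nesterov's factors $(n-1)/(n+\eta-1)$, $\eta>1$, strong convergence holds if the relaxation parameters satisfy $\limsup n^2\beta_n<(\eta-1)^2/2$, $\alpha_n=o(\beta_n)$ and $\sum n\alpha_n=\infty$. The constant cannot be enlarged, and the series condition cannot be dropped.

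**Keywords.** Inertial Mann algorithm; Multi-step inertia; Tikhonov regularization; Nonexpansive mapping; Strong convergence.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space and let $T:\mathcal H\to\mathcal H$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. We assume that $\mathrm{Fix}(T)\ne\emptyset$ and write $p$ for its element of least norm. A nonexpansive self-mapping of a closed convex set $C$ is covered by passing to $TP_C$, which has the same fixed points.

The Mann iteration $x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n$ need not converge in norm. Boţ, Csetnek and Meier [5] obtained strong convergence by shrinking $x_n$ towards the origin before each step, a device closely related to Halpern's iteration [10, 6]. Tan and Cho [21] added an inertial extrapolation:

$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=(1-\alpha_n)w_n,\\
x_{n+1}=(1-\beta_n)y_n+\beta_nTy_n .
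\end{cases}\tag{1.1}
$$

Their Theorem 3.1 asserts strong convergence when $\beta_n\in[a,b]\subset(0,1]$ and

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C2)** $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

Condition (C2), called the *on-line rule*, is enforced by reducing $\theta_n$ during the computation. It turns the inertial step into an error term. We ask how much inertia the method tolerates without this rule.

Without regularization, *weak* convergence for prescribed inertial factors goes back to Alvarez and Attouch [1] and Maingé [13]; see also [9], and [7] for multi-step schemes. Maulén, Fierro and Peypouquet [14] prove it for nondecreasing $\theta_n\to\theta$ and $\beta_n\to\beta>0$ under the strict inequality $\beta(1-\theta+2\theta^2)<(1-\theta)^2$. Attouch and Cabot [2] reach factors $\theta_n\to1$ by letting the relaxation vanish.

*Strong* convergence under (C1) alone is known for averaged mappings without inertia [19]. With inertia, the results known to us that avoid (C2) concern proximal and splitting schemes under sufficient bounds, typically $\theta_n<1/3$; see [11, 18] and the recent paper [15]. Related continuous-time dynamics are studied in [4].

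Our main result settles the question for constant coefficients with any finite memory. Let $m\ge0$ and $\vartheta_1,\dots,\vartheta_m\in\mathbb R$, with $\vartheta_m\ne0$ if $m\ge1$, and put

$$
w_n=x_n+\sum_{j=1}^m\vartheta_j(x_{n+1-j}-x_{n-j}),\qquad q(\zeta)=1-\sum_{j=1}^m\vartheta_j\zeta^j. \tag{1.2}
$$

For a relaxation bound $b>0$, we prove that convergence to $p$ for all $T$ and all sequences satisfying (C1) is equivalent to the following condition.

- **(F)** The polynomial $q$ has no zero in $|\zeta|\le1$, and
$$\operatorname{Re}\frac1{(1-\zeta)q(\zeta)}>1-\frac1{2b}\qquad(|\zeta|=1,\ \zeta\ne1).$$

For one coefficient $\theta$, this gives the region $|\theta|<1$, $b(1-\theta+2\theta^2)\le(1-\theta)^2$, with the single point $(\theta,b)=(0,1)$ removed. The excluded point shows that the theorem of [21] fails for $b=1$. For $b<1$, that theorem is our case $m=0$.

We then find the asymptotic residual for constant relaxation and suitable $\alpha_n$ of order $1/n$. We also prove a theorem for variable $\theta_n\ge0$ that needs no monotonicity. With small enough relaxation, it allows Nesterov's factors without reduction and a summable sequence $\{\alpha_n\}$.

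Several tools come from elsewhere. Building a quadratic energy from a frequency inequality is classical in the theory of multistep methods [8] and in control theory; see [12] for its use in optimization. The weights $t_n$ in Theorem 3.3 are those of [2]. Residual bounds through successive differences appear, without inertia, in [17, 6]. The main difficulty here is that (F) allows the energy dissipation to degenerate at $\zeta=1$, while (C1) gives no regularity of $\{\alpha_n\}$. Lemmas 2.4 and 2.6(iii) overcome this.

Section 2 collects the lemmas, and Section 3 contains the convergence theorems. Section 4 applies them to monotone inclusions and variational inequalities. Section 5 gives the examples that establish sharpness, and Section 6 concludes.

## 2. PRELIMINARIES

We identify $\mathbb R^2$ with $\mathbb C$. The backward shift on sequences is $(SX)_n=X_{n-1}$. Constants denoted by $C$ do not depend on $n$, $\varepsilon$ or $\delta$. Constants denoted by $K$, and the meaning of "large $n$", may depend on $\varepsilon$ and $\delta$. Recall that $\langle p,z-p\rangle\ge0$ for all $z\in\mathrm{Fix}(T)$.

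All our algorithms have the form

$$
y_n=(1-\alpha_n)(w_n+e_n),\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nTy_n,\qquad n\ge1, \tag{2.1}
$$

where $w_n$ is an extrapolated point and $e_n$ is a perturbation, which may depend on the iterates.

**Lemma 2.1** (Demiclosedness [3]). *If $y_k\rightharpoonup z$ and $y_k-Ty_k\to0$, then $z\in\mathrm{Fix}(T)$.*

**Lemma 2.2** ([22]). *Let $a_n\ge0$, $\mu_n\in[0,1]$, $\sum\mu_n=\infty$, and let $\{b_n\}$ be bounded and nonnegative. If $a_{n+1}\le(1-\mu_n)a_n+\mu_nb_n$ for large $n$, then $\limsup a_n\le\limsup b_n$.*

**Lemma 2.3** (Fejér–Riesz [16]). *Let $\Phi(\zeta)=\sum_{|j|\le m}c_j\zeta^j$, with real $c_j=c_{-j}$, be nonnegative and not identically zero on $|\zeta|=1$. Then $\Phi=|g|^2$ there, for a real polynomial $g$ of degree at most $m$ without zeros in $|\zeta|<1$.*

The next lemma is a delay inequality of Halanay type.

**Lemma 2.4.** *Assume (C1). Let $E_n,G_n,D_n\ge0$, $\sigma_n\to0$ and $c>0$. Suppose that:*

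*(a) for every $\delta>0$ there are $J$ and $K$ such that, for large $n$,*
$$D_n\le\delta\max_{n-J\le k\le n}E_k+K\sum_{k=n-J}^nG_k;$$

*(b) for every $\varepsilon>0$ there is $K>0$ such that, for large $n$,*
$$E_{n+1}+G_n\le(1-c\alpha_n)E_n+\alpha_n(\varepsilon+KD_n)+\sigma_n-\sigma_{n+1}.$$

*Then $E_n\to0$.*

*Proof.* Fix $\varepsilon$ and take $K$ from (b). Let $J,K'$ be the constants in (a) for $\delta=c/(2K)$. Put
$$
\Gamma_n=\sum_{j=0}^JG_{n-j},\qquad F_n=E_n+\sigma_n+\varepsilon+\sum_{j=1}^J\frac{J+1-j}{J+1}G_{n-j}.
$$
For large $n$ we have $E_n\le F_n\le E_n+2\varepsilon+\Gamma_n$. Hence
$$
\begin{aligned}
F_{n+1}-F_n&=E_{n+1}-E_n+\sigma_{n+1}-\sigma_n+G_n-\frac{\Gamma_n}{J+1}\\
&\le c\alpha_n\Big(-F_n+\varepsilon'+\tfrac12\max_{n-J\le k\le n}F_k\Big)+\Big((c+KK')\alpha_n-\frac1{J+1}\Big)\Gamma_n,
\end{aligned}
$$
where $\varepsilon'=(2+1/c)\varepsilon$. The last term is eventually nonpositive. From then on, any number $M\ge2\varepsilon'$ that bounds $F_{n-J},\dots,F_n$ also bounds $F_{n+1}$. So $\{F_n\}$ is bounded, and Lemma 2.2 gives $\limsup F_n\le\varepsilon'+\frac12\limsup F_n$. Thus $\limsup E_n\le2\varepsilon'$, and $\varepsilon$ is arbitrary. ∎

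We shall use the following implication twice. If $0<\beta\le b$ and $\|W-f+\beta^{-1}(U+f)\|\le\|W-f\|$, then

$$
2\langle U,W\rangle+\frac{\|U\|^2}\beta\le-2\langle f,W\rangle+\frac{2+2b}\beta\|f\|\big(\|U\|+\|f\|\big). \tag{2.2}
$$

Indeed, squaring the hypothesis bounds the left side by $-2\langle f,W\rangle+2(1-\beta^{-1})\langle U,f\rangle+(2-\beta^{-1})\|f\|^2$.

**Lemma 2.5.** *Let (2.1) hold with arbitrary $w_n\in\mathcal H$, $\alpha_n\in(0,1)$ and $\beta_n\in(0,b]$, where $\alpha_n/\beta_n\to0$ and $\|e_n\|/\alpha_n\to0$. Put $W_n=w_n-p$ and $U_n=x_{n+1}-w_n$. For every $\varepsilon>0$ there is $K$ such that, for large $n$,*

$$
2\langle U_n,W_n\rangle+\frac{\|U_n\|^2}{\beta_n}\le\alpha_n\Big(\varepsilon-\|W_n\|^2+K\frac{\|U_n\|^2}{\beta_n^2}\Big). \tag{2.3}
$$

*Proof.* We first claim that for every $\delta>0$ there is $K$ with

$$
-2\langle p,y-p\rangle\le\delta(1+\|y-p\|^2)+K\|y-Ty\|^2\qquad(y\in\mathcal H). \tag{2.4}
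$$

Otherwise, choose $z_k$ violating (2.4) with $K=k$. Then $\|z_k-p\|\le2\|p\|/\delta$, and so $z_k-Tz_k\to0$. A weak cluster point $z$ belongs to $\mathrm{Fix}(T)$ and satisfies $-2\langle p,z-p\rangle\ge\delta$, which is impossible.

Put $f_n=w_n-y_n$. Then $f_n=\alpha_n(W_n+p_n)$ with $p_n\to p$. Set $\Lambda_n=\|W_n\|+\|p\|+1$ and $u_n=\|U_n\|/\beta_n$. For large $n$ we have $\|f_n\|\le\alpha_n\Lambda_n$ and $\|y_n-p\|\le2\Lambda_n$. Moreover,
$$
y_n-p=W_n-f_n,\qquad Ty_n-y_n=\beta_n^{-1}(U_n+f_n),\qquad\|Ty_n-y_n\|\le u_n+o(1)\Lambda_n .
$$
Since $\|Ty_n-p\|\le\|y_n-p\|$, inequality (2.2) applies. The left side of (2.3), divided by $\alpha_n$, is therefore at most
$$
-2\|W_n\|^2-2\langle p,y_n-p\rangle+C\Lambda_nu_n+o(1)\Lambda_n^2 .
$$
By (2.4) and Young's inequality, this is at most $-2\|W_n\|^2+7\delta\Lambda_n^2+Ku_n^2$ for large $n$. Finally, use $\Lambda_n^2\le2\|W_n\|^2+2(\|p\|+1)^2$, and choose $\delta$ with $14\delta\le1$ and $14\delta(\|p\|+1)^2\le\varepsilon$. ∎

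Under (F), the number $\kappa:=q(1)$ is positive, because $q(0)=1$ and $q$ does not vanish on $[0,1]$.

**Lemma 2.6.** *Assume (F). For any sequence $\{X_n\}\subset\mathcal H$, put*
$$
d_n=X_n-X_{n-1},\quad W_n=X_n+\sum_{j=1}^m\vartheta_jd_{n+1-j},\quad U_n=X_{n+1}-W_n,\quad D_n=\sum_{j=0}^m\|d_{n+1-j}\|^2 .
$$
*There are $E_n,G_n\ge0$ with the following properties.*

*(i) $E_{n+1}-E_n+G_n=2\langle U_n,W_n\rangle+\|U_n\|^2/b$.*

*(ii) $\|X_n\|^2\le CE_n$ and $\|U_n\|^2\le CD_n$. For every $\delta\in(0,1)$ there is $K$ with $\|W_n\|^2\ge(1-\delta)E_n/\kappa-KD_n$.*

*(iii) Condition (a) of Lemma 2.4 holds.*

*Proof.* **Step 1. The identity.** We have $U_n=(q(S)d)_{n+1}$. Put $\bar X_n=\kappa^{-1}(q(S)X)_n$. Then $\bar X_{n+1}-\bar X_n=U_n/\kappa$. Both $X_n-\bar X_n$ and $W_n-\bar X_n$ are fixed linear combinations of $d_n,\dots,d_{n+1-m}$. Consequently,

$$
2\langle U_n,W_n\rangle+\|U_n\|^2/b=\kappa\big(\|\bar X_{n+1}\|^2-\|\bar X_n\|^2\big)+\mathcal Q_n, \tag{2.5}
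$$

where
$$
\mathcal Q_n=\big\langle U_n,\,2(W_n-\bar X_n)+(b^{-1}-\kappa^{-1})U_n\big\rangle=\sum_{i,j=0}^mQ_{ij}\langle d_{n+1-i},d_{n+1-j}\rangle
$$
for a fixed real symmetric matrix $(Q_{ij})$.

Let $\Phi(\zeta)=\sum Q_{ij}\zeta^{i-j}$. For $|\zeta|=1$, $\zeta\ne1$, apply (2.5) in $\mathbb C$ to $X_n=\zeta^{-n}/(1-\zeta)$. Here $d_n=\zeta^{-n}$ and $|\bar X_n|$ is constant, so

$$
\Phi(\zeta)=|q(\zeta)|^2\Big(2\operatorname{Re}\frac1{(1-\zeta)q(\zeta)}-2+\frac1b\Big)>0. \tag{2.6}
$$

Take $g=\sum g_j\zeta^j$ from Lemma 2.3 and set $G_n=\|(g(S)d)_{n+1}\|^2$. Every diagonal of the matrix $(Q_{ij}-g_ig_j)$ sums to zero. Hence $\mathcal Q_n-G_n=\mathcal P_{n+1}-\mathcal P_n$, where
$$
\mathcal P_n=\sum_{i,j=0}^{m-1}P_{ij}\langle d_{n-i},d_{n-j}\rangle,\qquad P_{ij}=\sum_{k=0}^{\min(i,j)}\big(Q_{i-k,j-k}-g_{i-k}g_{j-k}\big).
$$
Thus (i) holds with $E_n=\kappa\|\bar X_n\|^2+\mathcal P_n$. For $m=0$, we have $\mathcal P_n=0$.

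**Step 2. The matrix $(P_{ij})$ is positive definite when $m\ge1$.** Take real $d_{1-m},\dots,d_0$ and continue them by $(q(S)d)_n=0$ for $n\ge1$. Since $q$ has no zero in the closed disc, $d_n\to0$. Also $\mathcal Q_n=0$ for $n\ge0$. Therefore $\mathcal P_0=\sum_{n\ge0}G_n\ge0$.

Suppose that $\mathcal P_0=0$. Then $(g(S)d)_n=0$ for $n\ge1$. Equation (2.6) gives the identity of rational functions
$$
g(\zeta)g(1/\zeta)=\frac{q(1/\zeta)}{1-\zeta}+\frac{q(\zeta)}{1-1/\zeta}+\Big(\frac1b-2\Big)q(\zeta)q(1/\zeta).
$$
At a zero $\zeta_0$ of $q$, the right side equals $q(1/\zeta_0)/(1-\zeta_0)$, which is nonzero because $|\zeta_0|>1$. So $g$ and $q$ are coprime, and Bézout's identity gives $d_n=0$ for large $n$. As $\vartheta_m\ne0$, the recursion can be run backwards, and all initial values vanish.

This proves positive definiteness. Hence $E_n\ge0$, and the first two bounds in (ii) follow. The third follows from $\|W_n\|^2\ge(1-\delta)\|\bar X_n\|^2-\delta^{-1}\|W_n-\bar X_n\|^2$ and $\mathcal P_n\le CD_n$.

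**Step 3. Interpolation.** By (2.6), $g=(1-\zeta)^lg_0$, where $l\ge0$ and $g_0$ has no zero in the closed disc. Write $\|\cdot\|_1$ for the sum of the absolute values of the Taylor coefficients. This norm is submultiplicative.

Let $M=(1+\zeta+\dots+\zeta^{L-1})/L$. Since $M(1)=1$, the function $(1-M)^l/g$ is analytic near the closed disc. Furthermore,
$$
\big\|(1-\zeta)\big(1-(1-M)^l\big)\big\|_1=\Big\|(1-\zeta)M\sum_{i<l}(1-M)^i\Big\|_1\le\frac{2^{l+1}}L .
$$
Given $\delta\in(0,1/2]$, take $L$ large and let $r$ be a sufficiently long Taylor polynomial of $(1-M)^l/g$. Then the real polynomial $h=(1-\zeta)(1-rg)$ satisfies $\|h\|_1\le\delta$, and
$$
d_{n+1}=(h(S)X)_{n+1}+(r(S)g(S)d)_{n+1}.
$$
Using $\|X_{n+1}\|\le\|X_n\|+\|d_{n+1}\|$, we obtain $J$ and $K$ such that
$$
\|d_{n+1}\|\le2\delta\max_{n-J\le k\le n}\|X_k\|+K\sum_{k=n-J}^nG_k^{1/2}.
$$
Square this inequality, use $\|X_k\|^2\le CE_k$, and add it over $m+1$ consecutive indices. Since $\delta$ is arbitrary, (iii) follows. ∎

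## 3. STRONGLY CONVERGENT INERTIAL MANN-LIKE ALGORITHMS

**Theorem 3.1.** *Fix $\vartheta_1,\dots,\vartheta_m$ and $b>0$. Let $\{x_n\}$ be generated by (1.2) and (2.1) from $x_{1-m},\dots,x_1$.*

*(i) Suppose that (F) and (C1) hold, that $\beta_n\in[a,b]$ for some $a>0$, and that $\|e_n\|/\alpha_n\to0$. Then $x_n\to p$ in norm for all initial points.*

*(ii) Suppose that (F) fails. Then there are an affine nonexpansive mapping of $\mathbb R^2$ with a fixed point, a sequence satisfying (C1), and initial points, such that $\{x_n\}$ does not converge to $p$, even with $\beta_n\equiv b$ and $e_n\equiv0$.*

*Proof.* Apply Lemma 2.6 to $X_n=x_n-p$. Since $a\le\beta_n\le b$, Lemma 2.5 shows that for every $\varepsilon>0$ and large $n$,
$$
E_{n+1}-E_n+G_n\le\alpha_n\big(\varepsilon-\|W_n\|^2+K\|U_n\|^2\big).
$$
By Lemma 2.6(ii) with $\delta=1/2$,
$$
E_{n+1}+G_n\le\Big(1-\frac{\alpha_n}{2\kappa}\Big)E_n+\alpha_n(\varepsilon+KD_n).
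$$
Lemma 2.4, with $\sigma_n=0$, gives $E_n\to0$. Hence $x_n\to p$.

Part (ii) is proved in Examples 5.1 and 5.2. ∎

**Corollary 3.1.** *Let $\theta_n\equiv\theta\in\mathbb R$ and $0<a\le b$. Algorithm (1.1) converges strongly to $p$ for all $\mathcal H$, $T$, initial points, $\beta_n\in[a,b]$ and $\{\alpha_n\}$ satisfying (C1) if and only if*

$$
|\theta|<1,\qquad b(1-\theta+2\theta^2)\le(1-\theta)^2,\qquad(\theta,b)\ne(0,1). \tag{3.1}
$$

*Proof.* The first part of (F) says that $|\theta|<1$. In that case, for $|\zeta|=1$ and $\zeta\ne1$,
$$
\operatorname{Re}\frac1{(1-\zeta)(1-\theta\zeta)}=\frac1{1-\theta}\Big(\frac12-\operatorname{Re}\frac\theta{1-\theta\zeta}\Big).
$$
If $\theta=0$, then (F) means $b<1$. If $\theta\ne0$, then $\theta/(1-\theta\zeta)$ traces a circle whose rightmost point is attained only at $\zeta=1$. So (F) means $\frac{1-3\theta}{2(1-\theta)^2}\ge1-\frac1{2b}$, which is the middle inequality in (3.1). ∎

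**Theorem 3.2.** *Assume (F). In (1.2) and (2.1), take $\beta_n\equiv b$, $e_n\equiv0$ and $\alpha_n=s/(n+n_0)$, where $n_0\ge s>q(1)$. Then, in norm,*
$$
n(x_{n+1}-x_n)\to0,\qquad n(Ty_n-y_n)\to\frac sb\,p .
$$
*In particular, $\|x_n-Tx_n\|=O(1/n)$.*

*Proof.* By Theorem 3.1, $w_n\to p$. Apply Lemma 2.6 to the sequence $X_n=x_n-x_{n-1}$, and use its notation for this sequence. Thus $W_n=w_n-w_{n-1}$. With $N=n+n_0$, put
$$
f_n=\alpha_nw_n-\alpha_{n-1}w_{n-1}=\alpha_n\Big(W_n-\frac{w_{n-1}}{N-1}\Big).
$$
Then $y_n-y_{n-1}=W_n-f_n$ and $Ty_n-Ty_{n-1}=W_n-f_n+b^{-1}(U_n+f_n)$. Since $T$ is nonexpansive, (2.2) gives

$$
E_{n+1}-E_n+G_n\le-2\langle f_n,W_n\rangle+C\|f_n\|(\|U_n\|+\|f_n\|). \tag{3.2}
$$

Let $\Lambda_n=N\|W_n\|+1$ and $\sigma_n=s(\|p\|^2-\|w_{n-1}\|^2)$, so that $\sigma_n\to0$. We have $N\|f_n\|\le C\alpha_n\Lambda_n$ and $2\langle w_{n-1},W_n\rangle\le\|w_n\|^2-\|w_{n-1}\|^2$. It follows that
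$$
\begin{aligned}
-2N^2\langle f_n,W_n\rangle&=-2\alpha_nN^2\|W_n\|^2+2s\Big(1+\frac1{N-1}\Big)\langle w_{n-1},W_n\rangle\\
&\le-2\alpha_nN^2\|W_n\|^2+\sigma_n-\sigma_{n+1}+C\Lambda_n/N^2 .
\end{aligned}
$$
Multiply (3.2) by $N^2$. Young's inequality and Lemma 2.6(ii) give, for $\delta\in(0,1)$ and large $n$,
$$
\begin{aligned}
N^2(E_{n+1}-E_n+G_n)&\le\alpha_n\big(-2N^2\|W_n\|^2+\delta\Lambda_n^2+KN^2D_n\big)+\sigma_n-\sigma_{n+1}\\
&\le\alpha_n\Big(-\frac{2(1-\delta)^2}\kappa N^2E_n+2\delta+K'N^2D_n\Big)+\sigma_n-\sigma_{n+1}.
\end{aligned}
$$

Set $E_n'=(N-1)^2E_n$, $G_n'=N^2G_n$ and $D_n'=N^2D_n$. Note that
$$N^2E_n=\big(1+(2/s+o(1))\alpha_n\big)E_n'.$$
Taking $\delta$ small shows that the primed sequences satisfy condition (b) of Lemma 2.4 with $c=1/\kappa-1/s>0$. They inherit condition (a) from Lemma 2.6(iii). Therefore $E_n'\to0$, and $n(x_n-x_{n-1})\to0$.

Consequently $n(x_{n+1}-w_n)\to0$. The second limit now follows from
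$$b(Ty_n-y_n)=x_{n+1}-w_n+\alpha_nw_n.$$
The last assertion follows from $\|x_n-y_n\|=O(1/n)$. ∎

We turn to variable factors $\theta_n\ge0$. Following [2], we assume that the weights
$$
t_n=1+\sum_{k=n}^\infty\prod_{i=n}^k\theta_i
$$
are finite. They satisfy $t_n=1+\theta_nt_{n+1}$.

**Theorem 3.3.** *Let $\{x_n\}$ be generated by (2.1) with $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n\ge0$, $t_n<\infty$, $\alpha_n\in(0,1)$ and $\beta_n>0$. Suppose that:*

- **(V1)** $\displaystyle\liminf_{n\to\infty}\frac{1-\beta_n}{\beta_nt_nt_{n+1}}>\limsup_{n\to\infty}\,(1+\theta_n)\Big(1-\frac1{t_n}\Big)$;
- **(V2)** $\alpha_n/\beta_n\to0$ *and* $\|e_n\|/\alpha_n\to0$;
- **(V3)** $\sum t_{n+1}\alpha_n=\infty$.

*Then $x_n\to p$ in norm for all initial points.*

*Proof.* Put $\tau_n=1-1/t_n$ and $\nu_n=(1-\beta_n)/\beta_n$. By (V1), there are $0\le N_0<N_1<N_2$ such that, for large $n$,
$$
(1+\theta_n)\tau_n\le N_0,\qquad\nu_n\ge N_2t_nt_{n+1}.
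$$
In particular, $\beta_n<1$ and $1/\beta_n\le(1+1/N_2)\nu_n$. By (V2), we also have $t_nt_{n+1}\alpha_n\to0$.

Let $W_n,U_n$ be as in Lemma 2.5, and set
$$
h_n=\|x_n-p\|^2,\qquad v_n=t_n(x_n-x_{n-1}),\qquad\bar X_n=x_n-p+\tau_nv_n .
$$
Then

$$
v_{n+1}=\tau_nv_n+t_{n+1}U_n,\qquad\bar X_{n+1}=\bar X_n+t_{n+1}U_n,\qquad\|\bar X_n-W_n\|\le\|v_n\|. \tag{3.3}
$$

Convexity of the squared norm gives

$$
\|v_{n+1}\|^2\le\|v_n\|^2-\|v_n\|^2/t_n+t_nt_{n+1}^2\|U_n\|^2. \tag{3.4}
$$

Define $H_n=t_nh_n-(t_n-1)h_{n-1}$, which equals $\|\bar X_n\|^2-\tau_n\|v_n\|^2$. From
$$\|W_n\|^2=(1+\theta_n)h_n-\theta_nh_{n-1}+\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2$$
we obtain

$$
H_{n+1}-H_n=t_{n+1}\big(2\langle U_n,W_n\rangle+\|U_n\|^2\big)+(1+\theta_n)\tau_n\|v_n\|^2/t_n. \tag{3.5}
$$

Set $E_n=H_n+N_1\|v_n\|^2$. For large $n$,

$$
\|\bar X_n\|^2+(N_1-N_0)\|v_n\|^2\le E_n\le2\|W_n\|^2+(2+N_1)\|v_n\|^2. \tag{3.6}
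$$

Combining (2.3), (3.4) and (3.5) yields
$$
\begin{aligned}
E_{n+1}-E_n\le{}&t_{n+1}\alpha_n(\varepsilon-\|W_n\|^2)-(N_1-N_0)\frac{\|v_n\|^2}{t_n}\\
&+t_{n+1}\Big(\frac{K\alpha_n}{\beta_n^2}+N_1t_nt_{n+1}-\nu_n\Big)\|U_n\|^2 .
\end{aligned}
$$
The last bracket is eventually negative, since $\alpha_n/\beta_n^2=o(\nu_n)$ and $N_1<N_2$. Using the upper bound in (3.6) and $t_nt_{n+1}\alpha_n\to0$, we find that, for large $n$,
$$
E_{n+1}\le\big(1-\tfrac12t_{n+1}\alpha_n\big)E_n+\varepsilon t_{n+1}\alpha_n .
$$
By (V3) and Lemma 2.2, $\limsup E_n\le2\varepsilon$. Thus $E_n\to0$. The lower bound in (3.6) gives $\bar X_n\to0$ and $v_n\to0$, so $x_n\to p$. ∎

**Corollary 3.2.** *Algorithm (1.1) converges strongly to $p$ in each of the following cases.*

*(i) Condition (C1) holds, $\theta_n\in[0,\bar\theta]$ with $\bar\theta<1$, and $\beta_n\in[a,b]$ with $a>0$ and $b(1-\bar\theta+2\bar\theta^2)<(1-\bar\theta)^2$.*

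*(ii) $\theta_n=\frac{n-1}{n+\eta-1}$ with $\eta>1$, $\alpha_n\in(0,1)$, $\beta_n>0$, and*
$$
\limsup_{n\to\infty}n^2\beta_n<\frac{(\eta-1)^2}2,\qquad\frac{\alpha_n}{\beta_n}\to0,\qquad\sum n\alpha_n=\infty .
$$

*Proof.* In case (i), $1\le t_n\le1/(1-\bar\theta)$. So (V1) follows from $(1-b)(1-\bar\theta)^2/b>\bar\theta(1+\bar\theta)$, which is the stated inequality.

In case (ii), $\tilde t_n=(n+\eta-2)/(\eta-1)$ satisfies the recursion for $t_n$. Also $\tilde t_{k+1}\prod_{i=n}^k\theta_i=O(k^{1-\eta})$ as $k\to\infty$. Hence $t_n=\tilde t_n$, the right side of (V1) equals $2$, and Theorem 3.3 applies. ∎

**Remark 3.1.**

(i) Take $m=0$ and $e_n=\theta_n(x_n-x_{n-1})$ in Theorem 3.1. This recovers [21, Theorem 3.1] for $b<1$ and identifies the limit as $p$. That theorem is false for $b=1$; see Example 5.1.

(ii) By Corollary 3.1, the value $b=1$ is admissible exactly when $-1<\theta<0$. For such $\theta$, some values $b>1$ are admissible too.

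(iii) In Corollary 3.2(i), the factors may oscillate and may depend on the iterates. By Corollary 3.1, the bound on $b$ cannot be enlarged.

(iv) In Corollary 3.2(ii), the sequence $\{\alpha_n\}$ is summable. So both (C2) and the divergence condition in (C1) are dispensed with. One choice is $\beta_n=c/(n+1)^2$ and $\alpha_n=1/((n+1)^2\log(n+2))$, where $0<c<(\eta-1)^2/2$.

(v) Theorems 3.1(i) and 3.3 use only quasi-nonexpansiveness and the conclusion of Lemma 2.1.

## 4. APPLICATIONS

**4.1. Monotone inclusions.** Let $A$ be maximally monotone and let $B:\mathcal H\to\mathcal H$ be $1/L$-inverse strongly monotone. Assume that $(A+B)^{-1}(0)\ne\emptyset$, and write $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$.

**Theorem 4.1.** *Let $\gamma\in(0,2/L)$, $\lambda=2/(4-\gamma L)$, $\alpha_n\in(0,1)$ and*

$$
y_n=(1-\alpha_n)w_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nJ_{\gamma A}(y_n-\gamma By_n). \tag{4.1}
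$$

*Suppose that $w_n$ and the parameters satisfy the hypotheses of Theorem 3.1(i) or Theorem 3.3, with $\lambda\beta_n$ in place of $\beta_n$. Then $\{x_n\}$ converges strongly to the least norm zero of $A+B$.*

*Proof.* By [3, 5], $J_{\gamma A}(\mathrm{Id}-\gamma B)=(1-\lambda)\mathrm{Id}+\lambda T$ for a nonexpansive $T$ with $\mathrm{Fix}(T)=(A+B)^{-1}(0)$. So (4.1) is (2.1) with relaxation $\lambda\beta_n$ and $e_n=0$. ∎

For the proximal point method, the criterion takes a simple form.

**Theorem 4.2.** *Let $\gamma>0$, and let $w_n$ be given by (1.2) with all $\vartheta_j\ge0$. Consider*
$$x_{n+1}=J_{\gamma A}\big((1-\alpha_n)w_n\big).$$
*This iteration converges strongly to the least norm zero of $A$ for every Hilbert space, every maximally monotone $A$ with a zero, all initial points and all sequences satisfying (C1) if and only if*
$$
3\vartheta_1+5\vartheta_2+\dots+(2m+1)\vartheta_m\le1 .
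$$

*Proof.* The resolvents are exactly the mappings $(\mathrm{Id}+T)/2$ with $T$ nonexpansive [3]. We therefore apply Theorem 3.1 with $b=1/2$. The inequality in (F) becomes $\operatorname{Re}((1-\zeta)q(\zeta))>0$. For $\zeta=e^{i\phi}$,
$$
\operatorname{Re}\big((1-\zeta)q(\zeta)\big)=(1-\cos\phi)\Big(1-\sum_{j=1}^m\vartheta_j(1+2\cos\phi+\dots+2\cos j\phi)\Big).
$$
Letting $\phi\to0$ proves necessity. Conversely, the stated condition makes this expression positive for $0<\phi<2\pi$. It also gives $\sum\vartheta_j<1$, so $q$ has no zero in the closed disc. ∎

**4.2. Variational inequalities.** Let $\Omega\subset\mathcal H$ be nonempty, closed and convex, and let $B$ be as above. Suppose that some $x^*\in\Omega$ satisfies $\langle Bx^*,y-x^*\rangle\ge0$ for all $y\in\Omega$. Take $A$ to be the normal cone of $\Omega$, so that $J_{\gamma A}=P_\Omega$. Under the parameter conditions of Theorem 4.1, the projection algorithm (4.1) converges strongly to the solution of least norm.

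## 5. EXAMPLES

Throughout this section, $e_n\equiv0$. Examples 5.1 and 5.2 prove Theorem 3.1(ii), and in them $\beta_n\equiv b$.

**Example 5.1** (The inequality in (F) fails). Suppose that $|\zeta_0|=1$, $\psi=(1-\zeta_0)q(\zeta_0)\ne0$ and $\operatorname{Re}(1/\psi)\le1-1/(2b)$. Then $\psi\ne1$. Put
$$
\mu=\frac1{1-\psi},\qquad\omega=1-\frac{1-\mu}b,\qquad Tx=1+\omega(x-1)\quad(x\in\mathbb C).
$$
Since $\operatorname{Re}\frac1{1-\mu}=1-\operatorname{Re}\frac1\psi\ge\frac1{2b}$, we have $|\omega|\le1$ and $\omega\ne1$. Thus $T$ is nonexpansive and $\mathrm{Fix}(T)=\{1\}$.

With $X_n=x_n-1$, the iteration reads
$$
(\chi(S)X)_{n+1}=-\mu\alpha_nw_n,\qquad\chi(\zeta)=1-\mu+\mu(1-\zeta)q(\zeta).
$$
As $\chi(\zeta_0)=0$, we can write $\chi=(1-\zeta/\zeta_0)\chi_1$. The sequence $\ell_n=(\chi_1(S)X)_n$ then satisfies

$$
\zeta_0^{n+1}\ell_{n+1}-\zeta_0^n\ell_n=-\mu\,\zeta_0^{n+1}\alpha_nw_n. \tag{5.1}
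$$

Infinitely many $n$ satisfy $\operatorname{Re}\zeta_0^{n+1}\ge1/2$. Set $\alpha_n=1/(k+1)$ at the $k$-th such index, and $\alpha_n=2^{-n}$ at all other indices. Then (C1) holds.

If $\{x_n\}$ converged, its limit would be the fixed point $1$. We would have $w_n\to1$ and $\ell_n\to0$. By (5.1), the series $\sum\zeta_0^{n+1}\alpha_nw_n$ would converge, whereas its real part tends to $+\infty$. So $\{x_n\}$ diverges for all initial points.

For $m=0$, $b=1$ and $\zeta_0=-1$, we get $Tx=2-x$. This contradicts [21, Theorem 3.1] at $b=1$, with $\theta_n\equiv0$. For conditions on the parameters of Halpern's iteration, to which this special case reduces, see Suzuki [20].

**Example 5.2** ($q$ has a zero $\zeta_0$ with $|\zeta_0|\le1$). Take $T=\mathrm{Id}$ on $\mathbb C$, so that $p=0$ and $x_{n+1}=(1-\alpha_n)w_n$. The vector $(x_n,\dots,x_{n-m})$ evolves by a companion matrix $M(\alpha_n)$, which is invertible because $\vartheta_m\ne0$. The eigenvalues of $M(0)$ are the reciprocals of the zeros of $(1-\zeta)q(\zeta)$.

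Starting from $n_0=0$, we choose indices $n_1<n_2<\cdots$ inductively. We set $\alpha_{n_k}=1/(k+1)$ and take $\alpha_n\in(0,2^{-n})$ at the other indices. Any such choice satisfies (C1).

*Case 1. The powers of $M(0)$ are unbounded.* The product of the matrices chosen up to index $n_{k-1}$ is invertible. Multiplying it by a suitable power of $M(0)$ therefore makes its norm exceed $k$. By continuity, this remains true with small positive parameters in place of the zeros. Let $n_k$ be the next index. The resulting products are unbounded, so some trajectory is unbounded.

*Case 2. The powers of $M(0)$ are bounded.* Then $|\zeta_0|=1$ and $q(1)\ne0$, because a multiple eigenvalue of a companion matrix has a nontrivial Jordan block. Write $q=(1-\zeta/\zeta_0)q_1$ and define
$$
I_n=(q(S)x)_n-\zeta_0^n\big(q_1(S)(1-S)x\big)_n .
$$
A direct calculation gives
$$I_{n+1}-I_n=-(1-\zeta_0^{n+1})\alpha_nw_n.$$
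Choose all initial points equal to $1/q(1)$, so that $I_1=1$.

Continuing after $n_{k-1}$ with zero parameters keeps $\{w_n\}$ bounded. Since $\liminf|1-\zeta_0^{n+1}|=0$, there is $n_k>n_{k-1}$ with
$$|(1-\zeta_0^{n_k+1})w_{n_k}|<2^{-k-2}.$$
By continuity, we may replace the intermediate zeros by positive parameters so that this inequality persists and
$$\sum_{n_{k-1}<n<n_k}2\alpha_n|w_n|<2^{-k-2}.$$
Then $\sum|I_{n+1}-I_n|\le1/2$. Hence $|I_n|\ge1/2$ for all $n$, and $x_n\not\to0$.

The last two examples concern Theorem 3.3. Its hypotheses are unaffected by discarding finitely many parameters, so in testing their sharpness we start the iteration at a large index $n_0$.

**Example 5.3** (Condition (V3) is necessary). Let $\theta_n\ge0$ and $t_n<\infty$, and suppose that $\sum t_{n+1}\alpha_n<\infty$. Take $T=\mathrm{Id}$ on $\mathbb R$ and $x_{n_0-1}=x_{n_0}=1$. Here $U_n=-\alpha_nw_n$.

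By (3.3), the quantity $\Sigma_n=|\bar X_n-1|+|v_n|$ satisfies
$$
\Sigma_{n_0}=0,\qquad1+\Sigma_{n+1}\le(1+2t_{n+1}\alpha_n)(1+\Sigma_n).
$$
If $n_0$ is large, then $|x_n-1|\le\Sigma_n\le1/2$ for all $n\ge n_0$. Thus $x_n\not\to p=0$.

**Example 5.4** (The constant for Nesterov's factors is sharp). Suppose that $\theta_n\to1$, $t_n<\infty$, $\beta_nt_n^2\to c>1/2$ and $\alpha_n=o(\beta_n)$. For Nesterov's factors, this covers every limit $\lim n^2\beta_n\in((\eta-1)^2/2,\infty)$. Note that $t_n\to\infty$ and $t_{n+1}/t_n\to1$.

For $\lambda=iu$ with real $u\ne0$, the number $k=-\lambda-\lambda^2$ satisfies $\operatorname{Re}(1/k)=1/(1+u^2)$. Take $u$ small and perturb $\lambda$ to obtain $\operatorname{Re}\lambda>0$ and $\operatorname{Re}(1/k)>1/(2c)$. Then $Tx=(1-k/c)x$ is a strict contraction of $\mathbb C$ with fixed point $0$. The iteration gives $U_n=-t_n^{-2}(k+o(1))w_n$.

Put $\rho_n=v_n/x_n$ and $r=\frac12\operatorname{Re}\lambda$. Uniformly for $|\rho_n-\lambda|\le r$, (3.3) yields
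$$
\frac{x_{n+1}}{x_n}=1+\frac{\rho_n+o(1)}{t_n},\qquad
\rho_{n+1}-\lambda=\Big(1-\frac{\rho_n+1+\lambda}{t_n}\Big)(\rho_n-\lambda)+o(1/t_n).
$$
On this disc, $\operatorname{Re}\rho_n\ge r$ and $\operatorname{Re}(\rho_n+1+\lambda)\ge1$. Hence, for large $n$,
$$
|x_{n+1}|\ge|x_n|,\qquad|\rho_{n+1}-\lambda|\le\Big(1-\frac1{2t_n}\Big)r+o(1/t_n)\le r .
$$
Starting at a large $n_0$ with $x_{n_0}=1$ and $\rho_{n_0}=\lambda$, we obtain $|x_n|\ge1$ for all $n\ge n_0$. Thus $x_n\not\to0$.

## 6. FINAL REMARKS

For constant inertial coefficients, (F) is exactly the condition under which the regularized Mann iteration converges to $p$ for all nonexpansive mappings with a fixed point and all sequences satisfying (C1). Under the parameter choice of Theorem 3.2, these schemes keep the residual order $1/n$. For variable factors, (V1)–(V3) replace the on-line rule and admit Nesterov's factors, at the price of relaxation parameters of order at most $n^{-2}$. We do not claim that inertia improves the worst-case rate.

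Two cases remain undecided here. One is equality in (V1) for nonconstant factors. The other is which particular sequences $\{\alpha_n\}$ still give convergence when the inequality in (F) holds only in its non-strict form.
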